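\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\PC}{\mathrm{PC}}

\begin{document}
\title{\bf The Computational Price of Overlap in Shape Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a composition of $s$ overlapping shapes can be recovered from an image with $N$ pixels and noise variance $\sigma^2$. Exhaustive search misclassifies $O(\sigma^2s\log N)$ pixels. We show that the best error in polynomial time is $\sigma^2s^{\rho}$, up to factors $N^{\epsilon}$, and we determine $\rho$ from the geometry of the prototypes. In the plane, $\rho=2$ if some prototype has a cusp, and $\rho=1$ otherwise. In three dimensions, $\rho=2$ for smooth and for polyhedral prototypes. In $\R^d$ every family of prototypes has $\lceil d/2\rceil\le\rho\le d$; balls attain the lower end and cusps the upper end. The upper bounds are unconditional. They are attained by a linear program that requires neither an incoherent dictionary nor a lucid image. The lower bounds assume the planted clique conjecture, in its hypergraph form for exponents above two.
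\end{abstract}

{\bf Keywords:} Shape Composition, Convex Relaxation, Union Complexity, Statistical--Computational Gap

\section{Introduction}

This paper determines the accuracy with which an efficient algorithm can recover a shape composition from a noisy image. In the model of Aghasi and Romberg \cite{AR15,AR16}, a region is assembled from dictionary shapes as
\begin{equation}\label{comp}
\Sigma=\Big(\bigcup_{j\in\mathcal I_\oplus}S_j\Big)\Big\backslash\Big(\bigcup_{j\in\mathcal I_\ominus}S_j\Big),\qquad |\mathcal I_\oplus|+|\mathcal I_\ominus|\le s .
\end{equation}
The dictionary holds copies of a few prototypes at many poses and sizes. Fitting \eqref{comp} to an image is a combinatorial problem, which they relax to a convex program. Their recovery theorem needs an almost noiseless (``lucid'') image and a dictionary with limited coherence. Their experiments succeed with heavy noise and closely spaced poses. What can be guaranteed there, by convex programming or by any other efficient method?

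We answer this with neither assumption. Statistically, each shape costs $O(\sigma^2\log N)$ misclassified pixels, however the shapes overlap. In polynomial time the total cost is governed by the combinatorial complexity that a \emph{union} of $s$ shapes can have. The table gives the optimal power of $s$ in the error; the precise statement is Theorem~\ref{main}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Prototypes & Unlimited time & Polynomial time\\
\midrule
In $\R^2$, without cusps (disks, polygons) & $s$ & $s$\\
In $\R^2$, one with a cusp & $s$ & $s^2$\\
In $\R^3$, all smooth or all polyhedral & $s$ & $s^2$\\
The ball in $\R^d$ & $s$ & $s^{\lceil d/2\rceil}$\\
In $\R^d$, one with a cusp & $s$ & $s^d$\\
Arbitrary, in $\R^d$ & $s$ & between $s^{\lceil d/2\rceil}$ and $s^d$\\
\bottomrule
\end{tabular}
\end{center}

Thus convex programming is statistically almost optimal for cusp-free planar prototypes. From dimension three on, no choice of prototypes avoids a computational gap. The gap comes from the holes of a union. With $s$ shapes one can leave $s^\rho$ small holes in a product pattern. Each hole is invisible in the noise, and finding the pattern is a planted clique problem.

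\subsection{Previous work and contributions}

The convex relaxation was introduced in \cite{AR15}, and its recovery conditions were weakened in \cite{AR16}. Related dictionary models appear in tomography \cite{KLB} and in the inference of occluded objects \cite{BR}. The rate of exhaustive search is classical \cite{KT,MN}. Efficient estimators with fast rates are known for regions described by recursive partitions \cite{Don,CG}. Boolean combinations of geometric sets in fixed dimension can be learned with label noise in polynomial time \cite{BGMST,BBK}, with polynomial sample bounds and no matching lower bounds. To our knowledge, the optimal polynomial-time rate for compositions had not been determined.

On the algorithmic side, we give a linear program in which foreground and background are composed together, and prove an oracle inequality for it over any family of sets. Relaxing and then thresholding is familiar from \cite{CEN}. The bound depends on the size of the smallest pure partition of the image. Bounds of this kind also follow from the sequential ``specialists'' method of Freund et al.\ \cite{FSSW}, which we use to turn an estimate into an actual composition. We control the partition size with results on union complexity \cite{ABES,AEKS,ES,AES} and with polynomial partitioning \cite{Guth}.

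On the hardness side, the passage from planted clique to a Gaussian submatrix or subtensor is due to \cite{MW,BBH,LZ}. Our contribution is to realize such arrays as the holes left by few copies of a given prototype, in fixed dimension and with an order that matches the upper bound.

\subsection{Background on the Noisy Composition Model}

A {\bf pixel set} is a finite set $D\subset\mathbb Z^d$ with $N=|D|\ge2$, for example a full grid $[L]^d$. We identify a region with its trace on $D$ when no confusion can arise. We observe
\begin{equation}\label{model}
u(x)=\chi_\Sigma(x)+\sigma\xi(x),\qquad x\in D,
\end{equation}
where the $\xi(x)$ are independent standard Gaussians and $\sigma\ge1$. Up to scale, the Chan--Vese measure used in \cite{AR16} is $\Delta=\frac12-u$. The combinatorial problem is to minimize $E(R)=\sum_{x\in R}\Delta(x)$ over compositions $R$ of at most $s$ shapes. Lucidity means that $\Delta<0$ exactly on $\Sigma$. Under \eqref{model} it fails at each pixel with probability above $0.3$.

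Fix a family $\cF$ of shapes. Call $\rho$ {\bf attainable} if, for every $\epsilon>0$, some randomized polynomial-time estimator, given $(D,s,\sigma,u)$, returns $\hat\Sigma\subset D$ with
\[
|\hat\Sigma\sd\Sigma|\le C_\epsilon\,\sigma^2s^{\rho}N^{\epsilon}
\]
with probability at least $1/2$, for every composition $\Sigma$ of at most $s$ members of $\cF$. The {\bf recovery exponent} $\rho(\cF)$ is the infimum of the attainable values. Estimators read $u$ to polynomially many bits.

Section~\ref{sLP} presents the linear program, and Section~\ref{sPre} the sets over which it is run. Section~\ref{sLow} gives the lower bounds. Section~\ref{sMain} combines the two and explains how to return dictionary shapes. The remaining sections contain the proofs.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\chi_A$ for the indicator of $A$, and $\sd$ for symmetric difference. A subset of $\R^d$ has {\bf complexity} at most $b$ if it is a Boolean combination of at most $b$ sets $\{p>0\}$, with $p$ a polynomial of degree at most $b$. Constants, including the degrees of polynomial running times, may depend on $d$, $b$, $\cF$ and $\epsilon$. Standard facts about semialgebraic sets can be found in \cite{BPR}.

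\section{Convex Programming for Noisy Composition}\label{sLP}

Let $\cC=\{\Omega_1,\dots,\Omega_M\}$ be a family of subsets of $D$, and put $\cL_\alpha=\sum_i\alpha_i\chi_{\Omega_i}$. Consider
\begin{equation}\label{LP}
\min_{\alpha,\beta\ge0}\ \sum_{x\in D}\Delta(x)\cL_\alpha(x)+\lambda\big(\|\alpha\|_1+\|\beta\|_1\big)
\qquad\text{s.t.}\qquad \cL_\alpha+\cL_\beta=1\ \text{ on }D,
\end{equation}
and set $\hat\Sigma=\{\cL_\alpha\ge1/2\}$. The constraint keeps $\cL_\alpha$ in $[0,1]$, where the first term agrees with the convex objective of \cite{AR16}. The new feature is that the background must also be composed, and paid for.

A set is {\bf pure} for $R\subset D$ if it lies inside $R$ or is disjoint from $R$. The {\bf partition number} $\kappa(R)$ is the least number of pure members of $\cC$ that partition $D$. We assume that it is finite for some $R$.

The program only needs the image to be lucid in the mean. Suppose that the $\Delta(x)$ are independent, with means $\mu(x)$ such that
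\begin{equation}\label{mean}
\mu\le-\tfrac12\text{ on }\Sigma,\qquad \mu\ge\tfrac12\text{ on }D\setminus\Sigma,\qquad
\mathbb E\,e^{\vartheta(\Delta(x)-\mu(x))}\le e^{\vartheta^2\sigma^2/2}\quad(\vartheta\in\R).
\end{equation}
Put $w(A)=\sum_{x\in A}|\mu(x)|$. Model \eqref{model} satisfies \eqref{mean} with $w(A)=|A|/2$. It still satisfies \eqref{mean} after $u$ is rounded, if $\Delta$ and $\sigma$ are multiplied by constants.

\begin{theorem}[Oracle Inequality]\label{oracle}
Assume \eqref{mean} for an arbitrary $\Sigma\subset D$, and let $\lambda=2\sigma^2\ln((2M+1)/\delta)$. With probability at least $1-\delta$, every minimizer of \eqref{LP} satisfies
\[
w(\hat\Sigma\sd\Sigma)\le\min_{R\subset D}\big\{6\,w(R\sd\Sigma)+8\lambda\,\kappa(R)\big\}.
\]
\end{theorem}

Nothing is assumed about how the members of $\cC$ overlap. The first term allows for misalignment between the object and every available composition.

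The theorem also gives the statistical benchmark. Sets of bounded complexity have $N^{O(1)}$ traces on $D$, so there are $N^{O(s)}$ compositions. Take for $\cC$ all of them and their complements. Then $\kappa(\Sigma)\le2$, and the error is $O(\sigma^2s\log N)$. That program has exponential size. The question is how small $\kappa$ can be when $\cC$ has polynomial size.

\section{Preliminary Notions for Analysis}\label{sPre}

\subsection{Prototypes and Cusps}

A {\bf prototype} is a nonempty compact set $\cP\subset\R^d$, $d\ge2$, that is the closure of its interior and is semialgebraic over $\mathbb Q$. In the plane we also require its boundary to consist of disjoint simple closed curves. A {\bf copy} is an image of $\cP$ under rotation, scaling and translation. A prototype is {\bf smooth} if its boundary is $C^2$, and {\bf polyhedral} if it is a finite union of simplices.

A prototype has a {\bf cusp} if, after a rigid motion, it agrees near the origin with
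\[
\{x:\ x_1\ge0,\ \ g_-(x')\le x_d\le g_+(x')\},\qquad x'=(x_1,\dots,x_{d-1}).
\]
Here $g_\pm$ are $C^1$ on $\{x_1\ge0\}$, vanish at the origin together with their gradients, and satisfy $g_-<g_+$ for $x_1>0$. In the plane this is a corner of interior angle zero. In three dimensions it is a knife edge.

\subsection{Canonical Shapelets}

The analysis in \cite{AR15} cuts the dictionary into disjoint shapelets. We need a list of pieces, fixed before the image is seen, from which a short pure partition can be drawn for every composition.

\begin{theorem}[Canonical Shapelets]\label{canon}
Fix $d$, $b\ge2$ and $\epsilon>0$. From $D$ one can compute in polynomial time a family $\cC$ that contains the trace of every set of complexity at most $2b$ and has the following properties. Let $R$ be a composition of sets $S_1,\dots,S_s$ of complexity at most $b$.
\begin{itemize}
\item[(a)] $\kappa(R)=O(s^{d+\epsilon})$.
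\item[(b)] Suppose that the complement of the union of each subcollection of $S_1,\dots,S_s$ can be partitioned into at most $U$ sets of complexity at most $b$. Then $\kappa(R)=O(U\log^2(2s))$.
\end{itemize}
\end{theorem}

Part (b) is a random sampling argument in the style of Clarkson and Shor \cite{CS}. For $d\le4$, part (a) also follows from vertical decomposition, which in higher dimensions gives the exponent $2d-4$ \cite{Kol}. Our proof avoids that loss by using subsets of pixels that need not have bounded complexity.

\section{Computational Limits}\label{sLow}

For $r\ge2$ we use the following weak form of the planted clique conjecture. The case $r=2$ concerns ordinary graphs; see \cite{LZ} for hypergraphs.

\medskip\noindent{\bf Hypothesis $\PC_r$.} \emph{For some $\gamma\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the following with advantage $1/3$ for all large $n$: a random $r$-uniform hypergraph on $n$ vertices with edge probability $1/2$, and the same with a clique planted on $\lceil n^\gamma\rceil$ random vertices.}\medskip

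We say that $\cF$ {\bf hides $r$-fold products} if, for each $m\ge2$, one can compute in time polynomial in $m$ a pixel set $D$ and an injection $\iota:[m]^r\to D$ with this property. Whenever $A_1,\dots,A_r\subset[m]$ each have at least two elements, the set
\[
D\setminus\iota(A_1\times\dots\times A_r)
\]
is the trace of a union of $O(\log m\cdot\sum_j|A_j|)$ members of $\cF$.

\begin{theorem}[Hardness of Recovery]\label{hard}
Suppose that $\cF$ hides $r$-fold products, $r\ge2$, and that $\PC_r$ holds. On the corresponding pixel sets there are choices $\sigma^2=O(\log N)$ and $s=N^{\Theta(1)}$ such that, for every $\epsilon>0$, no polynomial-time estimator has error at most $s^{r-\epsilon}$ with probability $1/2$ for all unions of at most $s$ members and all large $N$. In particular, $\rho(\cF)\ge r$.
\end{theorem}

\begin{theorem}[Hidden Products]\label{hide}
In $\R^d$, $d\ge2$:
\begin{itemize}
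\item[(a)] the copies of any prototype hide $\lceil d/2\rceil$-fold products;
\item[(b)] balls hide $\lceil d/2\rceil$-fold products on full grids;
\item[(c)] the copies of a prototype with a cusp hide $d$-fold products on full grids, as do the families of all axis-parallel boxes and of all ellipsoids;
\item[(d)] the copies of a convex polytope hide $(d-1)$-fold products on full grids.
\end{itemize}
\end{theorem}

The lower bounds apply to estimators that may return any set of pixels, and they use no set differences. Each construction draws its shapes from a list of polynomial length whose traces can be computed. The bounds therefore persist when the estimator is given a finite dictionary.

\section{Optimal Recovery}\label{sMain}

\begin{theorem}[Recovery Exponent]\label{main}
Let $\cF$ consist of all copies of finitely many prototypes in $\R^d$, and assume $\PC_r$ for $2\le r\le d$. Then
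\[
\lceil d/2\rceil\le\rho(\cF)\le d .
\]
Moreover:
\begin{itemize}
\item[(i)] $\rho(\cF)=\lceil d/2\rceil$ if the only prototype is the ball;
\item[(ii)] $\rho(\cF)=d$ if some prototype has a cusp;
\item[(iii)] $\rho(\cF)=1$ if $d=2$ and no prototype has a cusp;
\item[(iv)] $\rho(\cF)=2$ if $d=3$ and the prototypes are all smooth or all polyhedral.
\end{itemize}
Each upper bound $\rho$ is unconditional. For every $\epsilon>0$, program \eqref{LP} over canonical shapelets has polynomial size, does not need to know $s$, and gives
\[
|\hat\Sigma\sd\Sigma|=O(\sigma^2s^{\rho+\epsilon}\log N)
\]
with probability at least $1-1/N$. The lower bound $1$ is unconditional, and a lower bound $r\ge2$ uses only $\PC_r$.
\end{theorem}

The planar classification is complete. It and case (iv) rest on the ordinary planted clique conjecture alone. The same proof gives $\rho=d$ for boxes and for ellipsoids with unrestricted aspect ratios.

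\subsection{Returning a Composition}

Program \eqref{LP} returns a segmentation. In applications such as character recognition one also wants dictionary shapes.

\begin{theorem}[Recovery by Dictionary Shapes]\label{proper}
Let $\cC$ have $M$ members, including all singletons and the elements of a dictionary $\mathfrak D$. In model \eqref{model}, let $\Sigma$ be a composition of at most $s$ elements of $\mathfrak D$, with $\kappa(\Sigma)\le K$. Put $t=\lceil s\ln N\rceil+1$ and $\Lambda=C\sigma^2\ln(MN)$, where $C$ is an absolute constant. Given $s$, $K$ and $\sigma$, one can find the following in polynomial time, with probability at least $1-1/N$:
\begin{itemize}
\item[(a)] if $\Sigma$ is a union, a union of at most $t$ elements of $\mathfrak D$ with error at most $(2K+t)\Lambda$;
\item[(b)] in general, a composition of at most $t+t^2$ elements with error at most $((t+2)K+t^2)\Lambda$.
\end{itemize}
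\end{theorem}

For unions, the exponents of Theorem~\ref{main} are therefore attained with $O(s\log N)$ dictionary shapes. In particular, the output of (a) includes every target shape whose omission from the dictionary would force an error above $(2K+t)\Lambda$.

\subsection{Approximating the Combinatorial Problem}

The same exponent governs the minimization of $E$ for an \emph{arbitrary} image, say with $|\Delta|\le N$. Let $R$ be an optimal composition, and let $\rho$ be one of the upper bounds above. The proof of Theorem~\ref{main} gives $\kappa(R)\le K=O(s^{\rho+\epsilon})$.

Start from $A=\emptyset$, and repeatedly add or remove the member of $\cC$ that lowers $E(A)$ most. This is a greedy step of the kind used in \cite{TH}. The changes in energy caused by making $A$ agree with $R$ on each part of a pure partition sum to $E(R)-E(A)$. A positive gap therefore shrinks by a factor $1-1/K$ at each step. After $\lceil2K\ln N\rceil$ steps we have $E(A)\le E(R)+1$, and $A$ is described by $O(s^{\rho+\epsilon}\log^2N)$ bits.

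Conversely, suppose that a polynomial-time algorithm reaches this energy with outputs from a list of $2^B$ sets that does not depend on the image. Under \eqref{model}, inequality \eqref{tail} below and a union bound show that its error is $O(\sigma^2B)$ with probability above $1/2$. In the setting of Theorem~\ref{hard}, this rules out $B\le s^{r-\epsilon}$.

\subsection{Concluding Remarks}

Some questions remain. The exponent is not determined for all prototypes when $d\ge3$; solids with curved edges are the first open case. The general lower bound of Theorem~\ref{hide}(a) uses a sparse pixel set, whereas (b)--(d) use full grids. When there are set differences and the output must consist of dictionary shapes, Theorem~\ref{proper}(b) loses a factor of about $s$, and we do not know whether this is necessary. Finally, $|\cC|$ is a polynomial of large degree, so the program is not practical as it stands.

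\section{Proof of Theorem \ref{oracle}}

For $A\subset D$ put $V(A)=\sum_{x\in A\setminus\Sigma}\Delta(x)-\sum_{x\in A\cap\Sigma}\Delta(x)$. Its mean is $w(A)\ge|A|/2$, and $E(R)-E(\Sigma)=V(R\sd\Sigma)$ for every $R$. With $\vartheta=1/(2\sigma^2)$ we have $\vartheta^2\sigma^2|A|/2\le\vartheta w(A)/2$. Chernoff's bound then gives, for $y\ge0$,
\begin{equation}\label{tail}
\mathbb P\{V(A)<\tfrac12w(A)-y\}\le e^{-y/2\sigma^2},\qquad
\mathbb P\{V(A)>\tfrac32w(A)+y\}\le e^{-y/2\sigma^2}.
\end{equation}
Fix an $R$ that attains the minimum in the theorem, and take $y=\lambda$. Apply the first bound to the $2M$ sets $\Omega_i\setminus\Sigma$ and $\Omega_i\cap\Sigma$, and the second to $R\sd\Sigma$. With probability at least $1-\delta$, none of these $2M+1$ events occurs.

Let $J(\alpha,\beta)$ be the objective of \eqref{LP}. At a feasible point, $|\cL_\alpha-\chi_\Sigma|$ equals $\cL_\alpha$ off $\Sigma$ and $\cL_\beta$ on $\Sigma$. Hence
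\begin{align*}
J(\alpha,\beta)-E(\Sigma)&=\sum_i\alpha_i\big(V(\Omega_i\setminus\Sigma)+\lambda\big)+\sum_i\beta_i\big(V(\Omega_i\cap\Sigma)+\lambda\big)\\
&\ge\frac12\sum_x|\mu(x)|\,|\cL_\alpha(x)-\chi_\Sigma(x)|\ \ge\ \frac14\,w(\hat\Sigma\sd\Sigma).
\end{align*}
A smallest pure partition for $R$ gives a feasible point with $J=E(R)+\lambda\kappa(R)$. At a minimizer, the left side is thus at most $\frac32w(R\sd\Sigma)+\lambda+\lambda\kappa(R)$. Since $\kappa(R)\ge1$, the theorem follows. $\square$

\section{Proof of Theorem \ref{canon}}

We first record an algorithmic form of the container lemma of Braverman, Kol, Moran and Saxena \cite{BKMS}.

\begin{lemma}\label{bracket}
Fix $d$ and $b$. Given a finite $Z\subset\mathbb Z^d$ and an integer $t\ge2$, one can list $t^{O(1)}$ subsets of $Z$, in time polynomial in $t$ and the size of $Z$, such that every set $O$ of complexity at most $b$ contains a listed set $Z'$ with $|(O\cap Z)\setminus Z'|\le|Z|/t$.
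\end{lemma}

\emph{Proof:} Each $x\in Z$ defines a hyperplane $\{p:p(x)=0\}$ in the space of polynomials of degree at most $b$. By the cutting theorem \cite{Cha}, we can cover this space in polynomial time by $t^{O(1)}$ possibly unbounded simplices, the interior of each meeting at most $|Z|/(bt)$ hyperplanes. On such an interior, the sign of $p(x)$ is constant for all other $x\in Z$.

For each $b$-tuple of simplices and each Boolean function of $b$ variables, list the set of $x$ at which all $b$ signs are so determined and the function is true. Any polynomial $p$ can be moved into the interior of a simplex without changing $\{p>0\}\cap Z$: subtract a small positive constant and perturb. So one of the listed sets serves for $O$. $\square$

\medskip
Taking $Z=D$ and $t=N+1$ lists all traces. We put into $\cC$ the list obtained for complexity $2b$. It includes the singletons.

\subsection*{Part (a)}

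Guth's theorem \cite[Theorem 0.3]{Guth} gives the following for any $h\ge2$ and any finite set $\Gamma$ of hypersurfaces of degree at most $b$. There is a nonzero polynomial $Q$ of degree $O(h)$ such that each connected component of $\{Q\ne0\}$ meets at most $|\Gamma|/h$ members of $\Gamma$. There are at most $q=C_1h^d$ components, where $C_1$ is an integer depending only on $d$ and $b$. Each has complexity at most some $b'=b'(d,b,h)$. Fix an integer $h$ so large that $4q\le h^{d+\epsilon}$.

For $Z\subset D$, apply Lemma~\ref{bracket} with parameters $b'$ and $qt$. The \emph{$t$-successors} of $Z$ are the listed sets, together with the sets obtained by removing at most $q$ listed sets from $Z$. There are $t^{O(1)}$ of them. For each integer $1\le a\le1+\log_2N$, let $t_a=\lceil N^{1/a}\rceil$, and add to $\cC$ every set reached from $D$ in at most $2a$ steps of taking $t_a$-successors. Since $t_a^a\le2^aN\le2N^2$, the family has polynomial size and is computed in polynomial time.

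Now let $R$ be defined by $n=bs$ polynomials. Subtract from each a small positive regular value. This preserves the traces, and each zero set becomes a hypersurface that avoids $D$, or is empty. If $n\ge N$, the singletons prove the claim. Otherwise let $a=\lfloor\log_hn\rfloor+1$.

We grow a tree of pairs $(Z,\Gamma)$ such that every polynomial whose zero set is not in $\Gamma$ has constant sign on $Z$. The root consists of $D$ and all nonempty zero sets. A node is a leaf if $\Gamma=\emptyset$ or $|Z|\le1$. In both cases $Z$ is pure for $R$.

At any other node, take Guth's polynomial $Q$ for $\Gamma$, with components $O_i$. Choose a small vector $v$ such that $Q$ has no zero on $Z+v$ and translation by $v$ changes none of the $n$ signs on $Z$. The sets $O_i-v$ partition $Z$. Each contains a listed set $Z_i$ that misses at most $|Z|/(qt_a)$ of its points in $Z$. The node has children of two kinds:
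\begin{itemize}
\item the pairs $(Z_i,\Gamma_i)$, where $\Gamma_i$ consists of the at most $|\Gamma|/h$ members of $\Gamma$ that meet $O_i$;
\item the pair $(Z\setminus\bigcup_iZ_i,\Gamma)$, whose set has at most $|Z|/t_a$ points.
\end{itemize}
The sign property is preserved because $O_i$ is connected. The children's sets partition $Z$ and are $t_a$-successors of it.

Since $h^a>n$ and $t_a^a\ge N$, a path from the root has at most $a$ steps of each kind. So all leaves belong to $\cC$. Let $F(i,j)$ be the largest number of leaves when $i$ and $j$ steps of the two kinds remain. Then $F(0,j)=F(i,0)=1$ and $F(i,j)\le qF(i-1,j)+F(i,j-1)$. By induction $F(i,j)\le2^{i+j}q^i$. Hence $\kappa(R)\le(4q)^a\le(hn)^{d+\epsilon}$.

\subsection*{Part (b)}

Fix a partition as in the hypothesis for each subcollection, and call its parts cells. List the subtracted shapes in random order, followed by the added shapes in random order. Intersect each shape with the cells for the subcollection that precedes it. These pieces, together with the cells for the whole collection, partition $\R^d$. They are pure for $R$ and have complexity at most $2b$. It remains to count the nonempty pieces.

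Consider one of the two groups, with $n\le s$ members. The \emph{conflict set} of a set of complexity at most $b$ consists of the members that it meets. By quantifier elimination and the bound on sign patterns, at most $(2s)^c$ conflict sets are possible, for a constant $c$. A fixed conflict set of size $\ell$ avoids the first $j-1$ members with probability at most $e^{-\ell(j-1)/n}$.

So, except with probability $1/(2s)$, every cell used for the $j$th member has a conflict set of size $O(n\log(2s)/j)$. For $j=1$ this is trivial. Given its predecessors, the $j$th member is uniform among $n-j+1$ shapes. The expected number of nonempty pieces from the group is therefore at most
\[
U\sum_{j=1}^n\left(\frac1{2s}+O\Big(\frac{n\log(2s)}{j(n-j+1)}\Big)\right)=O(U\log^2(2s)).
\]
Some ordering achieves this bound for both groups. $\square$

\section{Proof of Theorem \ref{hard}}

Take an instance of $\PC_r$ on $n$ vertices, with clique size $k=\lceil n^\gamma\rceil$. Choose $r$ disjoint classes of $m=\lfloor n/r\rfloor$ vertices. Each $i\in[m]^r$ then names a potential edge. In the planted case let $A_j$ be the part of the clique in class $j$. With probability $1-o(1)$, every $|A_j|$ lies between $\ell=k/(2r)$ and $k$. In that event
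\[
\Sigma=D\setminus\iota(A_1\times\dots\times A_r)
\]
is a union of at most $s=\lceil C_2k\log m\rceil$ members of $\cF$, for a constant $C_2$. Since $N=m^{\Theta(1)}$, we have $s=N^{\Theta(1)}$ and $s^{r-\epsilon}=o(k^r)$.

\emph{Producing the image.} We use a rejection kernel as in \cite{MW,BBH}. Let $\sigma=\lceil\sqrt{8(r+1)\ln m}\rceil$. Let $\phi$ be the standard normal density, and put
\[
\phi_*(z)=\phi(z-1/\sigma),\qquad g=\min(\phi_*,2\phi),\qquad \eta=1-\int g .
\]
We have $\phi_*>2\phi$ only where $z-1/\sigma>\sigma\ln2-1/(2\sigma)\ge\sigma/2$. Hence $\eta\le e^{-\sigma^2/8}\le m^{-r-1}$. Define densities $p_1=g/(1-\eta)$ and $p_0=(2\phi-g)/(1+\eta)$. In total variation, $p_1$ is within $\eta$ of $\phi_*$, and $(p_0+p_1)/2$ is within $\eta$ of $\phi$. Both can be sampled by rejection from $\phi$, to any polynomial number of bits and with negligible error.

Draw $z_i$ from $p_1$ if $i$ is an edge, and from $p_0$ otherwise. Set $u(\iota(i))=1-\sigma z_i$, and fill the other pixels with independent $N(1,\sigma^2)$ values. Given the planted clique, the law of $u$ is within $m^r\eta\le1/m$ of \eqref{model}.

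\emph{The test.} Run the supposed estimator and let $H=\iota^{-1}(D\setminus\hat\Sigma)$. Let $\hat A_j$ be the set of indices that occur as the $j$th coordinate of at least $\ell^{r-1}/2$ members of $H$. Accept if every $|\hat A_j|\ge\ell/2$ and at least $3/4$ of the tuples in $\prod_j\hat A_j$ are edges.

In the planted case, the estimator has error $o(k^r)$ with probability at least $1/2-o(1)$. Each index in $\hat A_j\sd A_j$ accounts for at least $\ell^{r-1}/2$ errors in its own slice. So $|\hat A_j\sd A_j|=o(k)$ for all $j$, and the test accepts.

In the null case, acceptance implies by averaging that some product of $r$ sets, each of size $\ell'=\lceil\ell/2\rceil$, has edge density at least $3/4$. By Hoeffding's inequality this has probability at most $m^{r\ell'}\exp(-(\ell')^r/8)=o(1)$. The advantage is at least $1/2-o(1)$, contradicting $\PC_r$.

Finally, if some $\rho<r$ were attainable, then on these instances $\sigma^2s^\rho N^{\epsilon'}$ would be below $s^{r-\epsilon}$ for small enough $\epsilon,\epsilon'>0$. So $\rho(\cF)\ge r$. $\square$

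\section{Proof of Theorem \ref{hide}}

At a generic boundary point, a prototype is locally one side of a smooth hypersurface. Magnifying it there shows that every trace of a halfspace on a finite set is the trace of a copy. We use halfspaces freely below.

\subsection*{Part (a)}

Let $r=\lceil d/2\rceil$. After normalization, $B(0,\omega)\subset\cP\subset B(0,1)$ for some rational $\omega>0$. Put $T=\lceil8rm^2/\omega\rceil$ and
\[
\iota(i)=(i_1,i_1^2,\dots,i_{r-1},i_{r-1}^2,Ti_r),
\]
with a zero appended if $d$ is even. Let $D$ be the image of $\iota$.

For $j<r$ and consecutive elements $a<a'$ of $A_j$, the condition $(i_j-a)(a'-i_j)>0$ is linear in the coordinates. So are $i_j<\min A_j$ and $i_j>\max A_j$. Thus $|A_j|+1$ halfspaces cover exactly the pixels with $i_j\notin A_j$.

Call $i_r$ the level of a pixel. All pixels lie within distance $2rm^2\le\omega T/4$ of the axis of the coordinate $Ti_r$. Consider a level $i$ at distance $y\ge1$ from $A_r$. Place a copy, scaled by $Ty/2$, with its origin at height $Ti$ on that axis. It misses all levels in $A_r$, and it covers all levels within $\omega y/4$ of $i$. The levels with $2^l\le y<2^{l+1}$ lie in $2|A_r|$ intervals of length $2^l$, and each interval needs at most $1+4/\omega$ such copies. Summing over $l$, we cover exactly the pixels with $i_r\notin A_r$ by $O(|A_r|\log m)$ copies.

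\subsection*{Part (b)}

On a full grid we must also cover the lattice points inside the convex hull of the hidden pixels. Let $d=2r-1$, with coordinates $(x_1,\dots,x_r,y_1,\dots,y_{r-1})$. Put $T=rm^4+2$, $D=[Tm]^d$ and
\[
\iota(i)=(Ti_1,\dots,Ti_r,i_1^2,\dots,i_{r-1}^2).
\]
Impose $T\min A_j\le x_j\le T\max A_j$ for $j\le r$, and $y_j\le m^2$ for $j<r$. Impose also
\begin{align}
T^2y_j-x_j^2&\ge(x_j-Ta)(Ta'-x_j)&&\text{for $j<r$ and consecutive $a<a'$ in $A_j$},\label{c1}\\
\sum_{j<r}(x_j^2+y_j^2-T^2y_j)&\ge(x_r-Ta)(Ta'-x_r)&&\text{for consecutive $a<a'$ in $A_r$}.\label{c2}
\end{align}
The squares cancel in \eqref{c1}, and \eqref{c2} describes the complement of an open ball. So each of these $O(\sum_j|A_j|)$ conditions excludes the trace of one ball. We claim that the surviving pixels are exactly $\iota(\prod_jA_j)$.

Those pixels survive, since at them the left sides are nonnegative and the right sides nonpositive. Conversely, take a surviving pixel. For each $j\le r$ choose consecutive $a<a'$ in $A_j$ with $Ta\le x_j\le Ta'$, and let $e_j=(x_j-Ta)(Ta'-x_j)$. Either $e_j=0$ or $e_j\ge T-1$. Put $f_j=T^2y_j-x_j^2$ for $j<r$. Then $f_j\ge e_j\ge0$ by \eqref{c1}, and \eqref{c2} gives
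\[
e_r+\sum_{j<r}f_j\le\sum_{j<r}y_j^2\le(r-1)m^4<T-1 .
\]
Hence every $e_j$ vanishes, and $x_j=Ti_j$ with $i_j\in A_j$. Now $f_j=T^2(y_j-i_j^2)$ lies in $[0,T-1)$, so $y_j=i_j^2$. This proves the claim.

If $d=2r$, call the extra coordinate $z$. Set it to $1$ in $\iota$, impose $z\le1$, and add $(z-1)^2$ to the left side of \eqref{c2}.

\subsection*{Parts (c) and (d)}

Let $D=[m]^d$. Suppose that every slab $\{a\le x_j\le a'\}$ with integer ends is the trace of a member. Then $\sum_j(|A_j|+1)$ slabs cover exactly the complement of $\prod_jA_j$. Boxes and elongated ellipsoids clearly give all slabs.

At a cusp, let $x'=(\tau,0,\dots,0)$ and $y(\tau)=g_+(x')-g_-(x')$, so that $0<y(\tau)=o(\tau)$. Magnify by $1/y(\tau)$ about $(x',g_-(x'))$. As $\tau\to0$, the tip recedes to infinity and both slopes tend to zero. On bounded sets the two sides converge uniformly to those of a slab of width one. Moving and scaling this slab to $\{a-\frac12\le x_j\le a'+\frac12\}$ gives the required trace for small $\tau$. This proves (c).

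For (d), cover the layers $x_d\ge2$ by a halfspace. Magnifying a convex polytope at a generic point of a face of codimension two gives a wedge of angle less than $\pi$. Place its edge horizontally below the layer $x_d=1$, with its bisector pointing up. It cuts that layer in a slab, whose direction, position and width can be chosen freely. Apply the slab construction in the layer $[m]^{d-1}\times\{1\}$. $\square$

\section{Proof of Theorem \ref{main}}

The lower bounds that are at least $2$ follow from Theorems~\ref{hard} and~\ref{hide}. For the bound $1$, take $N=s$ and $\sigma=1$. Small copies cover single pixels, so every subset of $D$ is a union of at most $s$ members. Draw $\Sigma$ uniformly. Given $u$, the labels are independent, and a pixel with $|u-\frac12|\le1$ is guessed wrongly with probability at least $1/(1+e)$. With high probability a constant fraction of pixels are of this kind, so every estimator makes $\Omega(s)$ errors.

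For the upper bounds, apply Theorem~\ref{oracle} with $R=\Sigma$, $\delta=1/N$ and the family of Theorem~\ref{canon} for a large enough $b$. Then $\lambda=O(\sigma^2\log N)$, and it suffices to prove $\kappa(\Sigma)=O(s^{\rho+\epsilon})$. This also makes $\rho$ attainable, because the error bound is trivial when $s>N$. Theorem~\ref{canon}(a) gives the general bound $d$, and hence (ii). In the other cases we bound $U$ in Theorem~\ref{canon}(b).

Two reductions are available. We may write each prototype as a finite union of pieces, since $\Sigma$ is then a composition of $O(s)$ copies of pieces. We may also put these copies in general position by enlarging them slightly and generically. As they are compact and $D$ is finite, this does not change their traces.

\emph{Case (i).} Under $x\mapsto(x,|x|^2)$, the complement of a union of at most $s$ balls is the preimage of an open convex polyhedron in $\R^{d+1}$ with at most $s$ facets. By the upper bound theorem and bottom-vertex triangulation, this polyhedron splits into $O(s^{\lfloor(d+1)/2\rfloor})$ relatively open, possibly unbounded simplices. Their preimages have bounded complexity. So $U=O(s^{\lceil d/2\rceil})$.

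\emph{Case (iii).} Near a boundary point, a planar prototype is a sector between two semialgebraic arcs, each $C^1$ up to its endpoint. As there is no cusp, the angle lies in $(0,2\pi]$. Cut the sector by rays into sectors with angles in $(0,\pi)$, and truncate these by a small circle. Each resulting piece is a Lipschitz Jordan domain. Using disks at interior points and compactness, we write the prototype as a finite union of such pieces.

By the interior cone condition, each piece is \emph{locally fat}. This means that, for any disk centered in the piece and not containing it, the component of their intersection that contains the center fills a fixed fraction of the disk. A union of $s$ locally fat sets of bounded complexity has combinatorial complexity $s\,2^{O(\log^*s)}$ \cite{ABES}. The planar vertical decomposition of its complement has the same order of size. So $U=O(s^{1+\epsilon})$.

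\emph{Case (iv).} A smooth prototype is \emph{round}: every boundary point lies in an inscribed ball whose radius is a fixed fraction of the diameter. A polyhedral prototype is a finite union of tetrahedra, whose copies have solid angles bounded below. The union of $s$ sets has combinatorial complexity $O(s^{2+\epsilon})$ both for round sets of bounded complexity \cite{AEKS} and for such tetrahedra \cite{ES}. By \cite[Theorem 2.1]{AES}, if all unions of $s$ sets from a class in $\R^3$ satisfy this bound for every $\epsilon$, then their complements have vertical decompositions of size $O(s^{2+\epsilon})$. So $U=O(s^{2+\epsilon})$. $\square$

\section{Proof of Theorem \ref{proper}}

We first obtain an estimate that is accurate on every pure set separately. The algorithm is the Bayesian specialists rule of \cite{FSSW}.

\begin{lemma}\label{local}
One can compute in polynomial time a set $\tilde\Sigma$ such that, with probability at least $1-1/N$, every $\Omega\in\cC$ that is pure for $\Sigma$ satisfies $|\Omega\cap(\tilde\Sigma\sd\Sigma)|\le\Lambda$.
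\end{lemma}

\emph{Proof:} Let $y(x)=1$ if $u(x)>1/2$, and $y(x)=0$ otherwise. Let $\pi_c$ be the law of $y(x)$ when $\chi_\Sigma(x)=c$. The total variation distance between $\pi_0$ and $\pi_1$ is $\theta\ge1/(3\sigma)$.

Keep weights $W_{\Omega,c}$ for $\Omega\in\cC$ and $c\in\{0,1\}$, all initially $1$, and visit the pixels in a fixed order. At $x$, consider the pairs with $\Omega\ni x$, and let $p$ be the fraction of their weight that has $c=1$. Put $x$ in $\tilde\Sigma$ if $p\ge1/2$. Then, with $\psi=p\pi_1+(1-p)\pi_0$, multiply each of these weights by $\pi_c(y(x))/\psi(y(x))$. The total weight remains $2M$.

Suppose that $\chi_\Sigma=c$ on $\Omega$. At a pixel of $\Omega$, the conditional expectation of the factor that multiplies $W_{\Omega,c}^{-1/2}$ is
\[
\sum_{y}\sqrt{\psi(y)\pi_c(y)}\le\sqrt{1-\theta^2(p-c)^2}.
\]
This is always at most $1$. It is at most $e^{-\theta^2/8}$ if the pixel is misclassified, an event determined by the earlier pixels. If $X$ counts the errors so far in $\Omega$, then $W_{\Omega,c}^{-1/2}e^{\theta^2X/8}$ is a supermartingale. Since $W_{\Omega,c}\le2M$, we obtain $\mathbb P\{X>\Lambda\}\le\sqrt{2M}\,e^{-\theta^2\Lambda/8}$. A union bound proves the lemma. Performing the updates to relative precision $1/N$ changes only the constant. $\square$

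\medskip
Assume the conclusion of the lemma. Then $|\tilde\Sigma\sd\Sigma|\le K\Lambda$. We use the following property of greedy covering. If $s$ sets from a list cover all but $K\Lambda$ points of a set $A\subset D$, then so do $t$ greedily chosen sets. Indeed, the excess over the number left by those $s$ sets shrinks by a factor $1-1/s$ at each step, and it is below $1$ after $t$ steps.

For (a), list the dictionary elements with $|S\setminus\tilde\Sigma|\le\Lambda$. The target shapes are pure, so they are listed, and they cover all but $K\Lambda$ points of $\tilde\Sigma$. Cover $\tilde\Sigma$ greedily with $t$ listed shapes. Their union misses at most $K\Lambda$ points of $\tilde\Sigma$ and adds at most $t\Lambda$. The triangle inequality gives (a).

For (b) we nest two greedy covers, as in \cite{DH}. Call $S\in\mathfrak D$ \emph{removable} if $|S\cap\tilde\Sigma|\le\Lambda$. All subtracted target shapes are removable. For each $S\in\mathfrak D$, cover $S\setminus\tilde\Sigma$ greedily with $t$ removable shapes, called its companions. Accept $S$ if at most $K\Lambda$ points remain. Every added target shape is accepted, because the subtracted target shapes leave only points of $\Sigma\setminus\tilde\Sigma$.

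Now cover $\tilde\Sigma$ greedily with $t$ accepted shapes, and subtract all their companions. The resulting composition has at most $tK\Lambda$ points outside $\tilde\Sigma$, and it misses at most $K\Lambda+t^2\Lambda$ points of $\tilde\Sigma$. Adding $|\tilde\Sigma\sd\Sigma|\le K\Lambda$ gives (b). $\square$

\end{document}
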